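# Worst-Case Residuals of ℓ∞- and ℓ1-Monotone Operator Methods in Dimension n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider operators on $\mathbb R^n$ that are monotone, but not necessarily strongly monotone, with respect to a diagonally weighted $\ell_\infty$ or $\ell_1$ norm, and suppose that a solution exists. With suitably bounded constant step sizes, the forward step, proximal point, averaged forward-backward and Douglas-Rachford methods are known to have residual $O(1/\sqrt k)$ after $k$ iterations. We determine how far this guarantee can be improved. In $\ell_\infty$, the worst-case residual of each method is $\Theta(\min\{k^{-1/2},n/k\})$, with absolute constants. In $\ell_1$, the same lower bound holds and is matched up to a factor $O(\log(en))$, although the unit ball has $2^n$ facets. The lower bounds use linear operators, and the upper bounds cover nonlinear ones.

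## I. Introduction

Weakly contracting vector fields and recurrent neural networks lead to operators that are monotone in an $\ell_1$ or $\ell_\infty$ norm. Davydov, Jafarpour, Proskurnikov and Bullo [1], [2] showed that the standard monotone operator algorithms find zeros of such operators. Without strong monotonicity, they treat each algorithm as a Krasnosel'skii–Mann iteration and invoke an $O(1/\sqrt k)$ residual bound that holds in every normed space.

*Problem description and motivation:* The framework of [1] concerns two particular norms in finite dimension, but this bound uses neither the norm nor the dimension. We ask for the true worst-case residual as a function of both $n$ and $k$.

The dimension-free bound is due to Baillon and Bruck [3] and, for variable parameters, to Cominetti, Soto and Vaisman [4]. The closest earlier result is that of Bravo and Cominetti [5], who proved that its constant is optimal by constructing a map on a cube in $\ell_\infty(\mathbb N)$. That construction does not say what happens when $n$ is fixed. In the Euclidean plane, slow rotations already give order $k^{-1/2}$ at any prescribed $k$; see, e.g., [6]. Anchored (Halpern) iterations achieve $O(1/k)$ in every norm [7], [8], but they are different algorithms from those in [1].

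In polyhedral norms, bounded orbits of nonexpansive maps converge to periodic orbits whose periods are bounded in terms of the norm [9]–[12]. Two ideas from that literature are related to our proofs: counting the functionals that attain a distance and, in $\ell_1$, applying the map to auxiliary points built coordinatewise from the orbit. Its conclusions concern periods rather than rates. For stochastic matrices, a spectral form of the dependence on $n$ is the eigenvalue sector of Dmitriev and Dynkin [13], for which cyclic shifts are extremal. We know of no published residual estimate for nonlinear maps in these norms that gives the dependence on $n$ obtained here.

*Contributions:* First, we construct linear monotone operators on which each of the four methods has relative residual at least $\frac1{20}\min\{k^{-1/2},n/k\}$, in both norms (Theorem 5). The operator depends on $n$ and $k$.

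Second, we prove an $O(N/k)$ bound for bounded orbits of averaged maps, with fixed averaging parameter, and of resolvents, in any norm with $2N$ facets (Theorem 6). For $\ell_\infty$ we have $N=n$, which matches the lower bound.

Third, we treat $\ell_1$, where $N=2^{n-1}$. For maps defined on all of $\mathbb R^n$, we replace this exponential factor by $O(n\log(en))$ (Theorem 8). This is the main technical result.

Fourth, we deduce the worst-case rates for the step sizes in Algorithm 1 (Theorem 16), and we apply them to recurrent neural networks. In $\ell_\infty$, the guarantee of [1] has the right order up to $k\approx n^2$ and improves to $n/k$ afterwards. In $\ell_1$, a logarithmic gap remains for nonlinear operators.

## II. Preliminaries

### A. Notations and norms

We write $x^i$ for the $i$th coordinate of $x$, $t^+=\max\{t,0\}$, and $\mathsf F'(x)$ for a Jacobian. The log norm of a matrix is $\mu(M)=\lim_{h\downarrow0}(\|I+hM\|-1)/h$. A *norming functional* of $u\ne0$ is a linear $\phi$ with $\phi(u)=\|u\|$ and $\phi(w)\le\|w\|$ for all $w$.

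A diagonal change of variables turns a weighted $\ell_1$ or $\ell_\infty$ norm into the unweighted one and preserves all hypotheses below. We therefore omit the weights.

### B. Monotone operators and iterations

As in [1], a continuously differentiable $\mathsf F:\mathbb R^n\to\mathbb R^n$ is *monotone* if $\mu(-\mathsf F'(x))\le0$ for all $x$, and $\operatorname{diagL}(\mathsf F)=\sup_x\max_i\mathsf F'(x)_{ii}$. We use the following facts for monotone $\mathsf F$ in $\ell_1$ or $\ell_\infty$ [2, Theorem 17, Lemmas 19 and 22].

- For every $\alpha>0$, the resolvent $\mathsf J_{\alpha\mathsf F}=(\mathsf{Id}+\alpha\mathsf F)^{-1}$ is defined on $\mathbb R^n$ and nonexpansive.
- If $\alpha\operatorname{diagL}(\mathsf F)\le1$, then $\mathsf{Id}-\alpha\mathsf F$ is nonexpansive. Hence so is $\mathsf R_{\alpha\mathsf F}=2\mathsf J_{\alpha\mathsf F}-\mathsf{Id}=(\mathsf{Id}-\alpha\mathsf F)\mathsf J_{\alpha\mathsf F}$.

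**Algorithm 1 (Four iterations).** For monotone $\mathsf F,\mathsf G$ and $\alpha>0$, iterate $x_{k+1}=\mathsf S(x_k)$ with one of the following maps.

| Method | $\mathsf S$ | Admissible step size |
|---|---|---|
| Forward step (FS) | $\mathsf{Id}-\alpha\mathsf F$ | $\alpha\operatorname{diagL}(\mathsf F)\le\frac12$ |
| Proximal point (PP) | $\mathsf J_{\alpha\mathsf F}$ | any $\alpha>0$ |
| Averaged forward-backward (FB) | $\frac12\mathsf{Id}+\frac12\mathsf J_{\alpha\mathsf G}(\mathsf{Id}-\alpha\mathsf F)$ | $\alpha\operatorname{diagL}(\mathsf F)\le1$ |
| Douglas-Rachford (DR) | $\frac12\mathsf{Id}+\frac12\mathsf R_{\alpha\mathsf F}\mathsf R_{\alpha\mathsf G}$ | $\alpha\max\{\operatorname{diagL}(\mathsf F),\operatorname{diagL}(\mathsf G)\}\le1$ |

For an orbit $(x_k)_{k\ge0}$ of a nonexpansive map, put
$$d(j,k)=\|x_j-x_k\|,\qquad v_k=d(k,k+1),\qquad D=\sup_j d(0,j).$$
We call $v_k$ the *residual*. It equals $\alpha\|\mathsf F(x_k)\|$ for FS and $\alpha\|\mathsf F(x_{k+1})\|$ for PP.

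For each $m$, the sequence $k\mapsto d(k,k+m)$ is nonincreasing. In particular, $v_k$ is nonincreasing and $d(j,k)\le D$. If $x^*$ is a fixed point, then $D\le2\|x_0-x^*\|$.

### C. Averaged maps and resolvents

A map is *$\theta$-averaged* if it equals $(1-\theta)\mathsf{Id}+\theta\mathsf T$ with $\mathsf T$ nonexpansive. The next definition lets us treat these maps together with resolvents. Its case $\theta=0$ is a form of Bruck's firm nonexpansiveness [14].

**Definition 2 (Damped maps).** Let $0\le\theta<1$. A map $\mathsf S:\mathbb R^n\to\mathbb R^n$ is *$\theta$-damped* if
$$\|\mathsf Sx-\mathsf Sy\|\le(1-\theta)\,\phi(x-y)+\theta\|x-y\|\tag{1}$$
whenever $\mathsf Sx\ne\mathsf Sy$ and $\phi$ is a norming functional of $\mathsf Sx-\mathsf Sy$.

Damped maps are nonexpansive.

**Lemma 3 (The four iterations are damped).** *A $\theta$-averaged map is $\theta$-damped. In $\ell_1$ and $\ell_\infty$, the maps FS, FB and DR are $\frac12$-averaged, and PP is $0$-damped.*

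*Proof.* For the first claim, apply $\phi$ to $(1-\theta)(x-y)+\theta(\mathsf Tx-\mathsf Ty)$. Averagedness of FS, FB and DR follows from Section II-B.

For PP, let $u=\mathsf Sx-\mathsf Sy$. Then $x-y=u+\alpha Mu$, where $M$ is the average of $\mathsf F'$ over the segment from $\mathsf Sy$ to $\mathsf Sx$. By convexity, $\mu(-M)\le0$. Letting $h\downarrow0$ in $\|u\|-h\phi(Mu)\le\|I-hM\|\,\|u\|$ gives $\phi(Mu)\ge0$. Thus $\phi(x-y)\ge\|u\|$. ∎

**Lemma 4 (Dimension-free bound).** *If $\mathsf S$ is $\frac12$-averaged or $0$-damped and has a fixed point $x^*$, then $v_k\le2\|x_0-x^*\|/\sqrt k$ for $k\ge1$.*

*Proof.* For $\theta$-averaged maps, [4] gives $\|x_k-\mathsf Tx_k\|\le2\|x_0-x^*\|/\sqrt{\pi k\theta(1-\theta)}$, which suffices.

For $0$-damped maps, let $1\le i<j$ and let $\phi$ norm $x_j-x_i$. Then (1) yields the Crandall–Liggett recursion [15]
$$2d(i,j)\le\phi(x_j-x_i)+\phi(x_{j-1}-x_{i-1})\le d(i-1,j)+d(i,j-1).$$
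The outer inequality also holds when $x_i=x_j$. Apply it $k$ times from $(k,k+1)$, stopping if the indices meet. Their difference performs a simple random walk started at $1$, so $v_k\le D\,2^{-k}\binom{k}{\lfloor k/2\rfloor}\le D/\sqrt k$. ∎

## III. Slowly Converging Monotone Operators

**Theorem 5 (Lower bound).** *Let $n,k\ge1$ and $\alpha>0$. There is a linear $\mathsf F$ on $\mathbb R^n$, monotone in both $\ell_1$ and $\ell_\infty$, with $\alpha\operatorname{diagL}(\mathsf F)\le\frac12$ and the following property. For $\mathsf G=0$, either norm, and each method in Algorithm 1, some $x_0\neq0$ satisfies*
$$v_k\ge\frac1{20}\min\Big\{\frac1{\sqrt k},\frac nk\Big\}\|x_0\|.$$

*Proof.* Put $m=\min\{n,\lceil\sqrt k\rceil\}$ and $\beta=m^2/(16k)\le\frac14$. The signed shift $Px=(-x^m,x^1,\dots,x^{m-1})$ is an isometry of $\mathbb R^m$ in both norms. Let $\mathsf F=(\beta/\alpha)(I-P)$ on the first $m$ coordinates and zero on the rest. Then $\mathsf F$ is monotone because $\mu(P-I)\le\|P\|-1=0$, and $\alpha\operatorname{diagL}(\mathsf F)\le2\beta\le\frac12$.

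The matrix $P$ has the eigenvalue $\zeta=e^{\mathrm i\pi/m}$. With $\sigma=|1-\zeta|\in[2/m,\pi/m]$, we have $k\beta\sigma^2\le\pi^2/16<\frac58$ and
$$|1-t(1-\zeta)|^2=1-t(1-t)\sigma^2\qquad(t\in\mathbb R).$$
An induced norm dominates the spectral radius. So, for any eigenvalue $\lambda$ of $\mathsf S$, some $x_0\neq0$ has $v_k/\|x_0\|\ge|1-\lambda||\lambda|^k$.

For FS and FB, take $\lambda=1-t(1-\zeta)$ with $t=\beta$ and $t=\beta/2$, respectively. Bernoulli's inequality gives
$$|1-\lambda||\lambda|^k\ge t\sigma\sqrt{1-kt\sigma^2}\ge\tfrac25\beta\sigma.$$
PP and DR coincide when $\mathsf G=0$. For them, take $\lambda=(1+\beta(1-\zeta))^{-1}$, so that
$$|1-\lambda||\lambda|^k=\beta\sigma\big(1+\beta(1+\beta)\sigma^2\big)^{-(k+1)/2}\ge e^{-25/32}\beta\sigma\ge\tfrac25\beta\sigma.$$
Finally, $\frac25\beta\sigma\ge m/(20k)$ and $m\ge\min\{n,\sqrt k\}$. ∎

## IV. Residuals in Polyhedral Norms

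The proof below tracks how far the orbit can get ahead of a point moving at speed $p$. This quantity must decrease unless $p$ is close to the current velocity of one of the facet functionals. There are few such velocities, so it decreases for most $p$.

**Theorem 6 (Rate in terms of the number of facets).** *Let $\|x\|=\max_{1\le i\le N}|\phi_i(x)|$ be a norm, with each $\phi_i$ linear. Every bounded orbit of a $\theta$-damped map satisfies*
$$v_k\le\frac{2ND}{(1-\theta)k}\qquad(k\ge1).$$

*Proof.* Fix $k$ and assume $v_k>0$. For $0<p<v_k$, define
$$\Lambda_j(p)=\max_{m\ge0}\big(d(j,j+m)-pm\big).$$
The maximum exists because the orbit is bounded, and $0\le\Lambda_{j+1}\le\Lambda_j\le D$.

Fix $j<k$ and put $\Delta=\Lambda_j-\Lambda_{j+1}$. Since $\Lambda_{j+1}\ge v_{j+1}-p>0$, the maximum defining $\Lambda_{j+1}$ is attained at some $m\ge1$. Choose $\phi\in\{\pm\phi_i\}$ that norms $x_{j+1+m}-x_{j+1}$, and put $w=\phi(x_{j+1}-x_j)$. Then
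$$\Lambda_j\ge\phi(x_{j+1+m}-x_j)-p(m+1)=\Lambda_{j+1}+w-p.$$
We also have
$$\phi(x_{j+m}-x_j)-pm=\phi(x_{j+m}-x_{j+1})-p(m-1)+w-p\le\Lambda_{j+1}+w-p.$$
Inserting this in (1), applied to $x_{j+m}$ and $x_j$, gives $\Lambda_{j+1}\le(1-\theta)(\Lambda_{j+1}+w-p)+\theta\Lambda_j$. Hence
$$\Delta\ge w-p\qquad\text{and}\qquad\theta\Delta\ge(1-\theta)(p-w).\tag{2}$$

The number $w$ belongs to the set $\{\pm\phi_i(x_{j+1}-x_j)\}$, which does not depend on $p$. At most $N$ elements of this set are positive, and the largest is $v_j\ge v_k$. They therefore divide $(0,v_k)$ into at most $N$ intervals.

For $p$ in such an interval $(a,b)$, either $w\ge b$ or $w\le a$. By (2),
$$\Delta(p)\ge\min\Big\{b-p,\ \frac{1-\theta}{\theta}(p-a)\Big\},$$
where the second entry is $+\infty$ if $\theta=0$. The right side has integral $(1-\theta)(b-a)^2/2$ over $(a,b)$. By Cauchy–Schwarz,
$$\int_0^{v_k}(\Lambda_j-\Lambda_{j+1})\,dp\ge\frac{(1-\theta)v_k^2}{2N}.$$
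Summing over $j<k$ gives $k(1-\theta)v_k^2/(2N)\le\int_0^{v_k}\Lambda_0\,dp\le Dv_k$. ∎

**Remark 7 (The number of facets is needed in general).** Let the unit ball be a regular $2N$-gon in the plane, and let $P$ be rotation by $\pi/N$. For $k\ge N^2/4$, the FS computation in Theorem 5 with $m=N$ gives a $\frac12$-averaged map with $v_k\ge N\|x_0\|/(20k)$. So $N$ cannot be replaced by a function of the dimension. An improvement for $\ell_1$ must use more than the fact that the norm is polyhedral.

## V. Residuals in the ℓ1 Norm

**Theorem 8 (Nearly linear dependence on the dimension).** *There is an absolute constant $C$ such that every bounded orbit of a $\theta$-damped map on $(\mathbb R^n,\|\cdot\|_1)$ satisfies*
$$v_k\le\frac{C\,n\ln(en)\,D}{(1-\theta)k}\qquad(k\ge1).$$

Throughout this section the norm is $\ell_1$. An orbit's length exceeds its displacement only when a coordinate returns to a level it has already crossed. Damping controls the quick returns. Slow returns of one coordinate from one side cannot interlace, and we show that this forces distances along the orbit to decrease. An induction over time scales combines the two estimates.

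### A. Walls and excursions

We use the standard representation of $\ell_1$ distances by cuts [16].

**Definition 9 (Walls and excursions).** A *wall* is a pair $\omega=(i,\xi)\in\{1,\dots,n\}\times\mathbb R$. Walls carry the product of counting and Lebesgue measure. A wall *separates* $x$ and $y$ if exactly one of $x^i,y^i$ exceeds $\xi$. Thus $\|x-y\|$ is the measure of the separating walls.

A sequence $(y_a)_{a\ge0}$ *crosses* $\omega$ at step $a$ if $\omega$ separates $y_a$ and $y_{a+1}$. A pair $(a,a+r)$ of consecutive crossing steps is an *excursion* of length $r$. We let $e_r(a)$ be the measure of the walls with this excursion, and put $e_r=\sum_ae_r(a)$.

For the orbit $(x_k)$ in Theorem 8, write $E(h)=\sum_{r\le h}e_r$.

**Lemma 10 (Short excursions).** *For every $h\ge1$, $E(h)\le h^2v_0/(2(1-\theta))$.*

*Proof.* Put $u=x_{a+r}-x_a$ and $\bar u=x_{a+r+1}-x_{a+1}$. A wall $(i,\xi)$ with excursion $(a,a+r)$ separates $x_a$ from $x_{a+r}$, and it forces $u^i\bar u^i<0$. Hence
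$$e_r(a)\le\sum_{i:\,u^i\bar u^i<0}|u^i|.$$
If $e_r(a)>0$, the functional $\phi=\operatorname{sign}(\bar u)$ norms $\bar u$ and satisfies $\phi(u)\le\|u\|-2e_r(a)$. By (1),
$$2(1-\theta)e_r(a)\le d(a,a+r)-d(a+1,a+r+1).$$
This also holds if $e_r(a)=0$. Summing over $a$ gives $2(1-\theta)e_r\le rv_0$. Now sum over $r\le h$. ∎

**Lemma 11 (Subsampling).** *Let $s\ge1$, and let $\tilde e_r$ be the excursion measures of $y_a=x_{as}$. For every $L\ge1$,*
$$\sum_{r\le L}\tilde e_r\le E((L+1)s),\qquad E(Ls)\le3E(s)+\sum_{r\le L}\tilde e_r.$$

*Proof.* Fix a wall, and divide the steps of $(x_k)$ into blocks $[as,(a+1)s)$. We compare numbers of excursions and then integrate over walls.

To an excursion $(a,a+r)$ of $y$, assign the excursion of $x$ that starts at the last crossing in block $a$. Its length is less than $(r+1)s$, and the assignment is injective. This proves the first inequality.

Next, consider an excursion of $x$ of length at most $Ls$. If each endpoint is the only crossing in its block, the two blocks form an excursion of $y$ of length at most $L$, and this assignment is injective. Otherwise it shares an endpoint with an excursion of length less than $s$. Each excursion shares an endpoint with at most three excursions, counting itself. ∎

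### B. Long excursions

In this subsection, $(y_a)$ is an orbit of a nonexpansive map $\mathsf U:\mathbb R^n\to\mathbb R^n$, and $e_r$ refers to this orbit. Put $\nu=\|y_1-y_0\|$ and fix a real number $q\in[1,n]$.

Given $a$ and $\omega$, let $o_j=1$ if $y_{a+j}$ is on the same side of $\omega$ as $y_a$, and let $o_j=0$ otherwise. For $l\ge1$, define
$$\psi_{a,l}(\omega)=\Big(1-o_1-o_l-\frac1q\sum_{j=1}^lo_j\Big)^+,\qquad f_a(l)=\int\psi_{a,l}\,d\omega.$$
Thus $f_a(l)$ measures the walls crossed at step $a$ that still separate $y_a$ from $y_{a+l}$, with a discount for time spent back on the original side. Note that $0\le f_a(l)\le\nu$.

**Lemma 12 (The profile decreases slowly in time).** *For every $l\ge1$,*
$$\sum_{a\ge0}\big(f_a(l)-f_{a+1}(l)\big)^+\le\Big(l+\frac{l^2}{2q}\Big)\nu.$$

*Proof.* Write $\psi_{a,l}=(1-\sum_{j\le l}w_jo_j)^+$, where $w_j\ge0$, $w_1\ge1$ and $\bar w=\sum_jw_j=2+l/q$. Put $d_j(a)=\|y_{a+j}-y_a\|$.

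For $z\in\mathbb R^n$, the walls that separate $z$ from $y_a$ and have $o_j=1$ have measure $\frac12(\|z-y_a\|+\|z-y_{a+j}\|-d_j(a))$. Therefore
$$\int_{\omega\text{ separates }z,\,y_a}\Big(1-\sum_jw_jo_j\Big)d\omega=\frac12\sum_jw_jd_j(a)-\Gamma_a(z),\tag{3}$$
where
$$\Gamma_a(z)=\Big(\frac{\bar w}2-1\Big)\|z-y_a\|+\frac12\sum_jw_j\|z-y_{a+j}\|.$$

The left side of (3) is at most $f_a(l)$, and equality is attained. Indeed, in coordinate $i$ the integrand can be positive only between $y_a^i$ and $y_{a+1}^i$, because $w_1\ge1$. There it is nonincreasing in the distance from $y_a^i$. So its positive set is empty or an interval with endpoint $y_a^i$. Take $z^i$ to be $y_a^i$ or the other endpoint, respectively. It follows that
$$f_a(l)=\frac12\sum_jw_jd_j(a)-\min_z\Gamma_a(z).$$

All coefficients of $\Gamma_a$ are nonnegative, so $\Gamma_{a+1}(\mathsf Uz)\le\Gamma_a(z)$. Hence
$$f_a(l)-f_{a+1}(l)\le\frac12\sum_jw_j\big(d_j(a)-d_j(a+1)\big).$$
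The right side is nonnegative, and its sum over $a$ is at most $\frac12\sum_jw_jj\nu\le\frac12\bar wl\nu$. ∎

The point $z$ need not lie on the orbit. This is where we use that the map is defined on all of $\mathbb R^n$.

Let $b_a(l)$ be the measure of the walls with $o_1=\dots=o_l=0$, and put $\gamma_a(l)=f_a(l)-b_a(l)$. Then
$$\gamma_a(l)\ge0,\qquad\gamma_a(1)=0,\qquad b_a(l)-b_a(l+1)=e_l(a).\tag{4}$$
Define $g_a=\sum_{l\ge1}(\gamma_a(l+1)-\gamma_a(l))^+$. By (4), $\gamma_a(l)\le g_a$ for all $l$, and the total variation of $\gamma_a$ is at most $2g_a$.

**Lemma 13 (Repeated crossings).** $\displaystyle\sum_{a\ge0}g_a\le4q\sum_{r<q}\frac{e_r}r$.

*Proof.* Fix a wall with crossing steps $c_1<c_2<\cdots$, and put $r_i=c_{i+1}-c_i$. Its contribution to $\gamma_a(l)$ lies in $[0,1]$. This contribution can increase from $l$ to $l+1$ only if
$$o_1=0,\qquad o_l=1,\qquad o_{l+1}=0,\qquad\sum_{j\le l}o_j<q.$$
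In that case $a=c_i$ and $a+l=c_{i+2m}$ for some $i,m\ge1$, and
$$r_{i+1}+r_{i+3}+\dots+r_{i+2m-1}<q.$$
It suffices to bound the number of such runs by $4q\sum_{i:\,r_i<q}1/r_i$ and then integrate over walls.

Treat each parity of the index separately. Lay intervals with the corresponding lengths $r_i$ end to end on $[0,\infty)$. Let $N_t$ count those of length less than $q$ whose left endpoint is in $[tq,(t+1)q)$. Their total length is at most $2q$. By Cauchy–Schwarz, $N_t^2$ is at most $2q$ times the sum of their reciprocal lengths.

A run is determined by its first and last intervals. Both have length less than $q$, and their left endpoints are less than $q$ apart. So the number of runs is at most $\sum_t(N_t^2+N_tN_{t+1})\le2\sum_tN_t^2$. ∎

**Lemma 14 (Long excursions).** *For every integer $L\ge4n$,*
$$\sum_{r=4n}^Le_r\le36q\sum_{r<q}\frac{e_r}r+\frac{12(L+n)^3}{q}\,\nu.$$

*Proof.* Put $L'=L+n$. For $0<p<\nu$, define
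$$m_a(p)=\#\{l\in\{1,\dots,L'\}:f_a(l)>p\}.$$

*Step 1: Variation of $m_a(p)$.* We have $(m_a(p)-m_{a+1}(p))^+\le\#\{l\le L':f_{a+1}(l)\le p<f_a(l)\}$. Since $0\le m_a(p)\le L'$, the total increase of $a\mapsto m_a(p)$ exceeds its total decrease by at most $L'$. Lemma 12 and $q\le L'$ give
$$\int_0^\nu\sum_a|m_{a+1}(p)-m_a(p)|\,dp\le2\sum_{l\le L'}\Big(l+\frac{l^2}{2q}\Big)\nu+L'\nu\le\frac{4L'^3\nu}q.\tag{5}$$

*Step 2: Good and bad pairs.* Call $(a,p)$ *bad* if, for some $l<L'$, either

- $f_a(l)\le p<f_a(l+1)$, or
- $f_a(l+1)\le p<f_a(l)$ and $e_l(a)=0$.

Call it *good* otherwise. By (4), $f_a(l+1)-f_a(l)=\gamma_a(l+1)-\gamma_a(l)-e_l(a)$. Thus, for fixed $a$, the bad values of $p$ have measure at most the total variation of $\gamma_a$, and so at most $2g_a$.

If $(a,p)$ is good, then $\{l\le L':f_a(l)>p\}=\{1,\dots,m_a(p)\}$. If also $1\le m_a(p)<L'$, then some wall has the excursion $(a,a+m_a(p))$.

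*Step 3: Counting coordinates.* Fix $p$, and divide the indices $a\ge0$ into consecutive blocks of size $3n$. For one block, let $V$ be the variation of $m_a(p)$ within it, and let $B$ be the number of bad pairs in it. We claim that
$$V+B\ge n\quad\text{if some }a\text{ in the block has }4n\le m_a(p)\le L.\tag{6}$$

Suppose instead that $V+B<n$. Then $3n<m_a(p)<L'$ throughout the block. Put $t(a)=a+m_a(p)$, and call $a$ a *record* if $t(a)$ exceeds all earlier values of $t$ in the block.

There are at most $V$ non-records, by a discrete rising sun argument. The gap between the running maximum of $t$ and $t(a)$ starts at zero and stays nonnegative. It does not increase at a record, and it changes by $m_{a-1}(p)-m_a(p)-1$ at a non-record $a$. Summing these changes proves the bound.

Consequently there are more than $2n$ good records. For each, choose a wall with excursion $(a,t(a))$. Two of these walls, say $(i,\xi)$ and $(i,\xi')$ for records $a<a'$, have the same coordinate and the same direction of crossing at the start of the excursion. Moreover,
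$$a<a'\le t(a)<t(a').$$
If both crossings are upward, then
$$\xi<y^i_{a'}\le\xi'\qquad\text{and}\qquad\xi'<y^i_{t(a)+1}\le\xi,$$
which is impossible. If both are downward, the same inequalities hold with $\xi$ and $\xi'$ exchanged. This proves (6).

*Step 4: Summation.* Let $I_a=\{p\in(0,\nu):4n\le m_a(p)\le L\}$. By (6), each block contains at most $3(V+B)$ indices $a$ with $p\in I_a$. Summing over blocks and integrating over $p$, we obtain from (5) and Step 2
$$\sum_a|I_a|\le\frac{12L'^3\nu}q+6\sum_ag_a.$$
Every good $p$ with $f_a(L+1)\le p<f_a(4n)$ belongs to $I_a$. Hence, by (4),
$$\sum_{r=4n}^Le_r(a)\le f_a(4n)-f_a(L+1)+g_a\le|I_a|+3g_a.$$
Sum over $a$ and apply Lemma 13. ∎

### C. Induction over time scales

**Proposition 15 (Excursions at all scales).** *Let $\kappa=5\cdot10^6\,n\ln(en)/(1-\theta)$. Every orbit of a $\theta$-damped map on $(\mathbb R^n,\|\cdot\|_1)$ satisfies $E(h)\le\kappa hv_0$ for all $h\ge1$.*

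*Proof.* Put $L=319n$ and $q=n/\ln(en)\in[1,n]$. For $h\le L$, use Lemma 10.

Let $h>L$, and assume the claim for smaller values. Put $s=\lceil h/L\rceil\le2h/L$, so that $4ns<h$. The sequence $y_a=x_{as}$ is an orbit of $\mathsf S^s$, with $\nu\le sv_0$. By Lemma 11 and the induction hypothesis,
$$\sum_{r\le j}\tilde e_r\le\kappa(j+1)sv_0\qquad(1\le j<4n).$$
Summation by parts gives
$$\sum_{r\le n}\frac{\tilde e_r}r\le\kappa sv_0\Big(1+\sum_{j=1}^n\frac1j\Big)\le2\kappa sv_0\ln(en).$$
Lemmas 11 and 14 now yield
$$\begin{aligned}
E(h)&\le3E(s)+\sum_{r<4n}\tilde e_r+\sum_{r=4n}^L\tilde e_r\\
&\le(3+4n+72n)\kappa sv_0+12\cdot320^3n^2\ln(en)\,sv_0\\
&\le\frac2{319}\big(79\kappa+12\cdot320^3n\ln(en)\big)hv_0\le\kappa hv_0.
\end{aligned}$$
The last step uses $158/319<\frac12$ and $24\cdot320^3/319<2.5\cdot10^6$. ∎

*Proof of Theorem 8.* Suppose a wall is crossed $c$ times in a block of $h$ steps. If $c=1$, it separates the endpoints of the block. If $c\ge2$, it has $c-1\ge c/2$ excursions in the block. Integrating over walls and summing over the first $m$ blocks gives
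$$mh\,v_{mh}\le\sum_{j<mh}v_j\le mD+2E(h)\le mD+2\kappa hv_0.$$
Take $m=\lceil8\kappa\rceil$, so that $v_{mh}\le D/h+v_0/4$. The same estimate for the orbit starting at $x_{mh}$ gives
$$v_{2mh}\le\frac Dh+\frac{v_{mh}}4.$$
Since $v_m\le D$, induction shows that $v_{2^jm}\le4D/2^j$ for all $j\ge0$. Monotonicity then gives $v_k\le8mD/k$ for $k\ge m$. For $k<m$, this bound follows from $v_k\le D$. ∎

We have not tried to optimize the constant.

## VI. Worst-Case Rates for Finding Zeros

Fix one method in Algorithm 1 and a step size $\alpha>0$. Define
$$W_\infty(n,k)=\sup\frac{\|x_{k+1}-x_k\|_\infty}{\|x_0-x^*\|_\infty}.$$
The supremum runs over all $\ell_\infty$-monotone operators on $\mathbb R^n$ for which $\alpha$ is admissible, all fixed points $x^*$ of $\mathsf S$, and all $x_0\ne x^*$. Define $W_1(n,k)$ in the same way for $\ell_1$.

**Theorem 16 (Worst-case residuals).** *There is an absolute constant $C'$ such that, for each method in Algorithm 1 and all $n,k\ge1$:*

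*(i) In $\ell_\infty$,*
$$\frac1{20}\min\Big\{\frac1{\sqrt k},\frac nk\Big\}\le W_\infty(n,k)\le8\min\Big\{\frac1{\sqrt k},\frac nk\Big\}.$$

*(ii) In $\ell_1$,*
$$\frac1{20}\min\Big\{\frac1{\sqrt k},\frac nk\Big\}\le W_1(n,k)\le C'\min\Big\{\frac1{\sqrt k},\frac{n\ln(en)}k\Big\}.$$

*(iii) If the operators are restricted to be affine, the bounds in (i) also hold in $\ell_1$.*

*Proof.* The lower bounds are Theorem 5. The upper bounds in (i) and (ii) follow from Lemmas 3 and 4, Theorems 6 and 8, and $D\le2\|x_0-x^*\|$.

For (iii), write $\mathsf Sx-x^*=Q(x-x^*)$. In $\ell_\infty$, the matrix $Q^\top$ is either $\frac12$-averaged or the resolvent of a monotone matrix. Theorem 6 therefore gives
$$\|Q^k(Q-I)\|_1=\|(Q^\top)^k(Q^\top-I)\|_\infty\le8n/k.$$
Combine this with Lemma 4. ∎

For PP, these bounds require no global Lipschitz constant. For FS with $\frac12<\alpha\operatorname{diagL}(\mathsf F)<1$, which [1] also allows, Theorems 6 and 8 apply with $\theta=\alpha\operatorname{diagL}(\mathsf F)$. We do not claim that their dependence on $\theta$ is sharp as $\theta\to1$.

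## VII. Application to Recurrent Neural Networks

For a fixed input, an equilibrium of the network in [1] solves $x=\Phi(Ax+c)$. The linear rate proved there assumes $\mu_\infty(A)<1$ and degenerates as $\mu_\infty(A)\to1$. The following estimate holds uniformly up to and including that limit.

**Corollary 17 (Equilibrium computation).** *Let $\Phi$ act entrywise with slopes in $[0,1]$, let $\mu_\infty(A)\le1$, and let $x^*$ be an equilibrium. Put $\delta=1+\max_i(-A_{ii})^+$ and $\alpha=1/(2\delta)$. For $k\ge1$, the iteration $x_{k+1}=(1-\alpha)x_k+\alpha\Phi(Ax_k+c)$ satisfies*
$$\|x_k-\Phi(Ax_k+c)\|_\infty\le16\delta\min\Big\{\frac1{\sqrt k},\frac nk\Big\}\|x_0-x^*\|_\infty.$$
*For every $n$ and $k$, some LeakyReLU network with $\delta=1$ and some $x_0\neq x^*$ satisfy the reverse inequality with $\frac1{10}$ in place of $16$.*

*Proof.* Let $\mathsf T(x)=(1-1/\delta)x+\Phi(Ax+c)/\delta$. For any $x,y$,
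$$\mathsf Tx-\mathsf Ty=\big((1-1/\delta)I+HA/\delta\big)(x-y),$$
where $H$ is diagonal with entries in $[0,1]$. The matrix on the right has nonnegative diagonal and absolute row sums at most $1$. So $\mathsf T$ is nonexpansive and the iteration is $\frac12$-averaged. The network residual equals $2\delta v_k$, and Lemma 4 and Theorem 6 give the upper bound.

For the lower bound, take $\mathsf F$ from Theorem 5 with $\alpha=\frac12$. Put $A=I-\mathsf F$, $x^*=\mathbf 1$ and $c=(I-A)\mathbf 1$. Then $A$ has nonnegative diagonal and $\|A\|_\infty\le1$. On the invariant ball $\|x-\mathbf 1\|_\infty\le1$ we have $Ax+c\ge0$, so LeakyReLU acts as the identity. There the iteration is FS for $\mathsf F$ in the variable $x-\mathbf 1$, and Theorem 5 applies. ∎

## VIII. Conclusion

For the iterations and step sizes in Algorithm 1, the $O(1/\sqrt k)$ guarantee of [1] improves to order $\min\{k^{-1/2},n/k\}$ in $\ell_\infty$, and no further. In $\ell_1$, the same order is exact for affine operators, and it is exact up to a logarithm of the dimension for nonlinear ones.

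Two questions remain: (i) whether the logarithm in Theorem 8, which comes from the sum in Lemma 13, can be removed, and (ii) whether similar bounds hold for variable step sizes, where the iterates no longer form an orbit of a single map.
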